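\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newenvironment{proof}{\paragraph{\bf Proof:}}{\hspace*{\fill}\(\Box\)\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\sV}{\mathcal{V}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\lo}{\mathrm{lo}}

\title{Two Thresholds for Deterministic Asynchronous Approximate Byzantine Consensus in Anonymous Directed Graphs of Unknown Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies asynchronous approximate consensus in directed graphs with up to $f\geq 1$ Byzantine nodes. We consider {\em uniform} algorithms: the nodes are deterministic, have no names or clocks, know only $f$ and their in-degree, and send the same message on all outgoing edges. Memory and message sizes are unrestricted. Let $\sG_r$ be the class of graphs that keep a rooted spanning tree after the removal of any $f$ or fewer nodes and then of any $r$ or fewer incoming edges at each node. Memoryless iterative algorithms are known to require $\sG_f$ in synchronous systems, and $\sG_{2f}$ in asynchronous systems.

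We prove that both values are exact thresholds for asynchronous uniform algorithms. Such an algorithm can be valid and convergent on all of $\sG_r$ if and only if $r\geq f$. It can also have a finite bound on its convergence time for each graph and each precision, measured in maximum delays, if and only if $r\geq 2f$. The threshold is again $2f$ if the algorithm must have a representation by row stochastic transition matrices. Thus, for $f\leq r<2f$, uniform consensus on $\sG_r$ is possible, but it admits neither a convergence rate nor a matrix representation. Both become available at $r=f$ if the nodes have distinct names or a bound on the network size.
\end{abstract}

\section{Introduction}
\label{s_intro}

In approximate Byzantine consensus, due to Dolev et al.\ \cite{dolev}, each node starts with a real input and repeatedly revises an estimate. Two properties are required, despite up to $f$ Byzantine nodes:
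\begin{itemize}
\item {\em Validity:} the fault-free estimates stay in the range of the fault-free inputs.
\item {\em Convergence:} the fault-free estimates approach a common value.
\end{itemize}
Iterative algorithms for this problem are attractive because one program serves every network. A node needs no name, no map of the graph, and no bound on its size. We call deterministic algorithms of this kind {\em uniform}.

Vaidya, Tseng and Liang \cite{vtl1,vtl2} characterized the directed graphs in which memoryless iterative algorithms succeed. Their conditions belong to a family of classes $\sG_0\supseteq\sG_1\supseteq\cdots$, defined in Section \ref{s_problem}. The synchronous condition is membership in $\sG_f$, and the asynchronous condition is membership in $\sG_{2f}$. For a complete graph on $n\geq 2$ nodes, these read $n>3f$ and $n>5f$. Vaidya \cite{matrix} then showed how to describe the fault-free states by suitably chosen row stochastic matrices, which yields validity, convergence and a convergence rate together. He noted that the method extends to the asynchronous algorithm of \cite{vtl2}, and to the model with bounded delays of \cite{bt}. Yuan and Ishii \cite{yuan} prove that the synchronous condition suffices when delays and intervals between updates are bounded.

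The necessity of $\sG_{2f}$ is proved in \cite{vtl2} only for algorithms that wait for all but $f$ messages in each round, and remember nothing except the current estimate. Other algorithms can do better if they know the network. Abraham, Amit and Dolev \cite{aad} need only $n>3f$ in complete graphs. Sakavalas, Tseng and Vaidya \cite{stv} give the tight condition for directed graphs whose topology is known to all the nodes. Attiya, Flam and Welch \cite{afw} study the limits of round-based algorithms in complete graphs with $n\leq 5f$. These results do not tell us what asynchrony costs an arbitrary uniform algorithm.

The main contribution of this paper is to show that the answer depends on the guarantee that is sought.
\begin{itemize}
\item For validity and convergence alone, asynchrony costs nothing. A uniform algorithm achieves them on all of $\sG_r$ if and only if $r\geq f$ (Theorem \ref{t_limit}).
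\item For a convergence rate, however poor, the full cost must be paid. A valid uniform algorithm can have a finite time bound on every graph of $\sG_r$ if and only if $r\geq 2f$. The same holds for convergence with a matrix representation in the sense of \cite{matrix}, even if the matrices are chosen with hindsight (Theorem \ref{t_rate}).
\item The cost is due to uniformity. With distinct names, or with a bound on $n$, the range of the estimates can be halved in every iteration on all of $\sG_f$ (Theorem \ref{t_known}).
\end{itemize}
The central step is the lower bound in Theorem \ref{t_rate}. A time bound forces the nodes to commit to a value after they have run long enough without hearing from some neighbors. We make three groups of nodes commit in rotation, alternately near 0 and near 1. The faulty nodes keep this going by imitating larger and larger networks.

Several tools are borrowed. Relaying a value that $f+1$ neighbors support is as in Bracha's broadcast \cite{bracha}. Our closed sets play the role of the quorums in Mazi\`eres' federated voting \cite{stellar}. Algorithm 1 is related to the MinMax algorithms of Charron-Bost and Moran \cite{minmax}, which solve stabilizing consensus \cite{afj} without Byzantine faults. Algorithm 2 follows the pattern of validating values and then voting used in \cite{mmr}. Running copies of a node in a different graph is a standard device in impossibility proofs \cite{angluin,flm}.

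\section{Network and Failure Models}
\label{s_model}

\paragraph{Network Model:}
The network is a finite simple directed graph $G(\sV,\sE)$ with $n$ nodes. The incoming neighbors of node $i$ form the set $N_i^-$. A node tells its incoming edges apart by an arbitrary local numbering. In a {\em step}, a node receives a finite, possibly empty, list of messages on each incoming edge, changes its state, and sends one message on all its outgoing edges. In an {\em execution}, every fault-free node takes infinitely many steps, and the messages between fault-free nodes are all received, in order, after arbitrary finite delays.

Nodes have no clocks. For the analysis, we assign positive times to the steps, with finitely many steps in any bounded interval. Different nodes may step simultaneously, but a message is received strictly after it is sent. As usual, the unit of time is the maximum delay:
\begin{itemize}
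\item[(T)] Each message between fault-free nodes is received within time 1, and each fault-free node takes a step in every interval $(\tau,\tau+1]$, $\tau\geq 0$.
\end{itemize}
There is no lower bound on delays. Condition (T) excludes no execution. Indeed, cut the execution into finite blocks, such that in each block every fault-free node steps and all the fault-free messages of earlier blocks have been received by its end. Then give each block duration $1/2$. From now on, an execution comes with a timing that satisfies (T).

\paragraph{Failure Model:}
Throughout, $f\geq 1$ is fixed. An unknown set $\sF$ of at most $f$ nodes is faulty. These nodes may collude, remain silent, or send arbitrary and different messages on different edges.

\section{Asynchronous Approximate Byzantine Consensus}
\label{s_problem}

Node $i$ has a real input $x_i$. Its state includes an {\em estimate}, initially $x_i$. We write $v_i(\tau)$ for the estimate after all the steps up to time $\tau$.

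\begin{definition}
An algorithm is {\em uniform} if it is deterministic, and the initial state and transition rule of node $i$ depend only on $f$, $|N_i^-|$ and $x_i$.
\end{definition}

We consider four properties of an algorithm on a graph $G$. Each must hold for all choices of $\sF$, edge numberings and executions, and refers only to the fault-free nodes.
\begin{itemize}
\item {\em Validity:} $\min_j x_j\leq v_i(\tau)\leq\max_j x_j$ for all $i$ and $\tau$.
\item {\em Convergence:} the estimates tend to a common limit as $\tau\to\infty$.
\item {\em Time bound:} for each $\epsilon>0$ there is a finite $T(G,\epsilon)\geq 0$ such that, for inputs in $[0,1]$, we have $|v_i(\tau)-v_j(\tau)|\leq\epsilon$ for all $i,j$ and all $\tau\geq T(G,\epsilon)$.
\item {\em Matrix representation:} each node produces an infinite sequence $v_i[0]=x_i$, $v_i[1]$, $v_i[2],\dots$, at most one new term per step, and its estimate is the latest term. The vectors ${\bf v}[t]$ of the fault-free nodes satisfy
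\[ {\bf v}[t]={\bf M}[t]\,{\bf v}[t-1] \]
for some row stochastic matrices ${\bf M}[t]$.
\end{itemize}
The matrices may depend on the entire execution, and need not respect the edges of $G$. Let $\mu[t]$ and $U[t]$ be the smallest and largest elements of ${\bf v}[t]$. The matrices exist precisely when the intervals $[\mu[t],U[t]]$ are nested, which is the validity condition used in \cite{vtl2,matrix}. In particular, a matrix representation implies validity.

\begin{definition}
Given $\sF$, a non-empty set $S\subseteq\sV-\sF$ is {\em $r$-closed} if each node of $S$ has at most $r$ incoming neighbors in $\sV-\sF-S$. For an integer $r\geq 0$, the class $\sG_r$ consists of the graphs in which, for every $\sF$ with $|\sF|\leq f$, any two $r$-closed sets intersect.
\end{definition}

Equivalently, removing $\sF\neq\sV$ and then up to $r$ incoming edges at each node always leaves exactly one source component. In the terminology of \cite{leblanc}, the fault-free subgraph is always $(r+1)$-robust. Our two main results are as follows.

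\begin{theorem}
\label{t_limit}
There is a uniform algorithm that satisfies validity and convergence on every graph in $\sG_r$ if and only if $r\geq f$.
\end{theorem}

\begin{theorem}
\label{t_rate}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] $r\geq 2f$.
\item[(b)] Some uniform algorithm satisfies validity and has a time bound on every graph in $\sG_r$.
\item[(c)] Some uniform algorithm satisfies convergence and has a matrix representation on every graph in $\sG_r$.
\end{enumerate}
\end{theorem}

These theorems concern one algorithm for a whole class of graphs. The lower bound in Theorem \ref{t_rate} cannot hold for an individual graph of $\sG_f$, since the size of that graph could be built into the algorithm of Theorem \ref{t_known}.

\section{Preliminaries}
\label{s_prelim}

In this section, $i$ and $j$ denote fault-free nodes, and $\theta$ is a real number.

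\begin{lemma}
\label{l_order}
Suppose that $B\subseteq\sV-\sF$ contains no $r$-closed set. Then the fault-free nodes can be listed so that each node of $B$ has at least $r+1$ incoming neighbors earlier in the list.
\end{lemma}
\begin{proof}
List the nodes outside $B$ first. As long as some nodes remain, they do not form an $r$-closed set. Hence one of them has $r+1$ incoming neighbors already listed, and we append it.
\end{proof}

\subsection{Registers and Relays}

Our algorithms use {\em registers} with values in $[-\infty,+\infty]$. A {\em rising} register never decreases, and is regarded as $-\infty$ until the node creates it. Each message reports all the registers of the sender. Malformed messages are ignored.

For each rising register $z$ and each incoming edge, node $i$ stores the largest value reported on that edge, or $-\infty$ if there is none. By (T), the value stored at time $\tau$ for a fault-free neighbor $j$ lies between $z_j(\tau-1)$ and $z_j(\tau)$. Let $\hi_i(z)$ be the $(f+1)$-th largest stored value, and $\lo_i(z)$ the $(f+1)$-th smallest. If $|N_i^-|\leq f$, put $\hi_i(z)=-\infty$ and $\lo_i(z)=+\infty$.

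{\em Falling} registers are defined by reversing the order. Every definition and lemma in this section has a falling version, obtained in the same way.

In a {\em rising relay}, node $i$ fixes a real {\em seed} $\sigma_i$ when it creates the register $u_i$, and from then on maintains
\[ u_i=\max\{\sigma_i,\ \hi_i(u)\}. \]

\begin{lemma}
\label{l_relay}
A rising relay has the following properties.
\begin{enumerate}
\item[(a)] At all times, $u_i\leq\max_j\sigma_j$.
\item[(b)] Suppose that all the fault-free nodes have created the relay by time $\tau$, and that $\{j: u_j(\tau)<\theta\}$ contains no $f$-closed set. Then $u_i(\tau+n)\geq\theta$ for all $i$.
\end{enumerate}
If $G\in\sG_f$, the second hypothesis of (b) holds whenever $\{j:u_j(\tau)\geq\theta\}$ contains an $f$-closed set.
\end{lemma}
\begin{proof}
Among any $f+1$ stored values, one belongs to a fault-free neighbor. So (a) follows by induction on the steps. For (b), apply Lemma \ref{l_order} to $\{j:u_j(\tau)<\theta\}$. By induction, the $k$-th node of the list has $u\geq\theta$ by time $\tau+k$. The last statement holds because $f$-closed sets intersect.
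\end{proof}

\subsection{Ladders}

A relay tells a node that some fault-free node has a large value. A {\em ladder} tells it that an entire $f$-closed set has large values. Let $z$ be a rising register.

A {\em numbered ladder} of height $D\geq 1$ over $z$ consists of the rising registers
\[ Y_i^0=+\infty,\qquad Y_i^k=\min\{z_i,\ \lo_i(Y^{k-1})\}\quad(1\leq k\leq D). \]
Its {\em top} is $c_i=Y_i^D$.

The second kind of ladder is used only in Section \ref{s_extend}, for nodes with distinct names. We identify a node with its name. A {\em named ladder} over $z$ has a rising register for each finite set $X$ of names:
\[ Y_i^X=+\infty\ \mbox{ if } i\notin X,\qquad
Y_i^X=\min\{z_i,\ \lo_i(Y^{X-\{i\}})\}\ \mbox{ if } i\in X. \]
Its top is $c_i=\min_X Y_i^X$, and in the analysis we put $D=n$. The value $Y_i^X$ depends only on which of the finitely many names known to $i$ belong to $X$. So the ladder is stored and reported as a finite table.

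\begin{lemma}
\label{l_ladder}
Both kinds of ladder have the following properties.
\begin{enumerate}
\item[(a)] At all times, $c_i\leq z_i$.
\item[(b)] If, at time $\tau$, every fault-free node $j$ has created the ladder and has $z_j(\tau)\geq\theta$, then $c_i(\tau+D)\geq\theta$ for all $i$.
\item[(c)] If $D\geq n$ and $c_i(\tau)\geq\theta$ for some $i$, then $\{j:z_j(\tau)\geq\theta\}$ contains an $f$-closed set.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is immediate.

For (b), suppose that a ladder register of a fault-free node is below $\theta$ at a time $\tau'\geq\tau+1$. Then $f+1$ of the stored values from which it is computed are below $\theta$. So the corresponding register of some fault-free neighbor is below $\theta$ at time $\tau'-1$. If $c_i(\tau+D)<\theta$, we obtain in this way a chain of $D+1$ registers below $\theta$, at times $\tau+D,\dots,\tau$. In a numbered ladder the last of them is $Y^0=+\infty$, which is impossible. In a named ladder each node of the chain belongs to its index set, and is absent from all the later index sets. This gives $n+1$ distinct nodes, which is also impossible.

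For (c), suppose that $B=\{j:z_j(\tau)\geq\theta\}$ contains no $f$-closed set. Let $j_1,j_2,\dots$ be the list from Lemma \ref{l_order}. We claim that, at time $\tau$, node $j_k$ has $Y^{k'}<\theta$ for all $k'\geq k$ in the numbered case, and $Y^X<\theta$ for all $X\supseteq\{j_1,\dots,j_k\}$ in the named case. If $j_k\notin B$, this holds because its register $z$ is below $\theta$. Otherwise it has $f+1$ incoming neighbors earlier in the list, and the term $\lo$ is below $\theta$ by induction. Since the list has at most $n$ entries, every top is below $\theta$, a contradiction.
\end{proof}

\section{The Threshold for Convergence}
\label{s_limit}

Let $u$ be the rising relay of the inputs. Algorithm 1 converges to
\begin{equation}
b=\min_{j\in\sV-\sF}\ \lim_{\tau\to\infty}u_j(\tau).
\label{e_b}
\end{equation}
The top of a ladder of height at least $n$ approaches $b$, but the nodes do not know which heights are sufficient. They therefore use every height $k$, and correct the ladder of height $k$ by a falling relay $Z^k$.

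\vspace*{8pt}\hrule\vspace*{4pt}
\noindent{\bf Algorithm 1}
\vspace*{4pt}\hrule\vspace*{6pt}

\noindent In its $K$-th step, node $i$ does the following.
\begin{enumerate}
\item {\em Receive:} Update the stored values.
\item {\em Update:} Create, if necessary, and recompute these registers in order:
\begin{itemize}
\item the rising relay $u_i$ and the falling relay $l_i$, both with seed $x_i$;
\item the registers $Y_i^0,\dots,Y_i^K$ of the numbered ladder over $u$;
\item the falling relays $Z_i^1,\dots,Z_i^K$, where the seed of $Z_i^k$ is the value of $u_i$ in the $k$-th step of node $i$.
\end{itemize}
Set the estimate to
\begin{equation}
v_i=\max\Big\{\,l_i,\ \max_{1\leq k\leq K}\ \min\{Y_i^k,Z_i^k\}\Big\}.
\label{e_alg1}
\end{equation}
\item {\em Transmit:} Send all the registers.
\end{enumerate}
\hrule\vspace*{8pt}

\subsection{Correctness of Algorithm 1}

\begin{lemma}
\label{l_alg1}
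Algorithm 1 satisfies validity on every graph, and convergence on every graph in $\sG_f$.
\end{lemma}
\begin{proof}
We have $l_i\leq v_i\leq u_i$, so validity follows from Lemma \ref{l_relay}(a). The same lemma shows that the limits in (\ref{e_b}) are finite. Let $S$ be the set of fault-free nodes whose limit equals $b$. If a node of $S$ had $f+1$ fault-free incoming neighbors outside $S$, its register $u$ would eventually exceed $b$. Hence $S$ is $f$-closed. Now let $G\in\sG_f$.

{\em Upper bound.} If $k\geq n$, then $Y_i^k\leq b$ at all times. Otherwise, by Lemma \ref{l_ladder}(c), an $f$-closed set would have $u>b$, and so would be disjoint from $S$.

This leaves $l_i$ and the finitely many terms of (\ref{e_alg1}) with $k<n$. The nodes of $S$ have seeds at most $b$ in $l$ and in every $Z^k$. By the falling version of Lemma \ref{l_relay}(b), each of these relays is eventually at most $b$ at every fault-free node. Thus $v_i\leq b$ from some time on.

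{\em Lower bound.} Fix $\theta<b$, and a time by which $u_j\geq\theta$ for all fault-free $j$. Choose $k$ larger than the number of steps taken by any fault-free node up to that time. All the fault-free seeds of $Z^k$ are then at least $\theta$, so $Z_i^k\geq\theta$ always. By Lemma \ref{l_ladder}(b), eventually $Y_i^k\geq\theta$. Thus $v_i\geq\theta$ from some time on, and $v_i\to b$.
\end{proof}

If the inputs are integers and non-integer finite reports are ignored, then each $u_j$ reaches its limit. We may then take $\theta=b$, so the estimates eventually become exactly equal.

\subsection{Proof of Theorem \ref{t_limit}}

Lemma \ref{l_alg1} covers $r\geq f$. For $r<f$, we use the classical argument for $n=3f$ \cite{flm}. In the complete graph on $3f$ nodes, an $r$-closed set omits at most $f-1$ of the at least $2f$ fault-free nodes. So this graph is in $\sG_r$.

Split its nodes into sets $L,R,\sF$ of size $f$, with inputs 0 in $L$ and 1 in $R$. Toward $L$, the nodes of $\sF$ act as fault-free nodes with input 0 that hear nothing from $R$. Toward $R$, they act as fault-free nodes with input 1 that hear nothing from $L$. The nodes of $L$ cannot rule out that $R$ is the faulty set and that all the fault-free inputs are 0. So validity keeps their estimates at 0. Likewise the estimates in $R$ stay at 1, and convergence fails. \hfill$\Box$

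\section{The Threshold for Time Bounds and Matrix Representations}
\label{s_rate}

Sections \ref{ss_skeleton} to \ref{ss_rotation} prove the following claim. Section \ref{ss_finish} deduces Theorem \ref{t_rate}.

\begin{claim}
\label{c_main}
For $r=2f-1$, statements (b) and (c) of Theorem \ref{t_rate} are both false.
\end{claim}

For a contradiction, fix a uniform algorithm that satisfies (b) or (c) with $r=2f-1$. All the inputs in the proof of the claim are 0 or 1.

\subsection{Skeletons}
\label{ss_skeleton}

We first reduce the problem to networks of a simple form.

\begin{definition}
A {\em skeleton} $W$ is a finite non-empty set of {\em machines}, each with three ports $0,1,2$. One port of each machine is {\em free}. Each of the other two is {\em wired} to another machine, possibly the same one for both. There is an arc from $j$ to $i$ if a port of $i$ is wired to $j$. The skeleton is {\em admissible} if any two of its directed cycles share a machine.
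\end{definition}

Let $q=2f^2+6f$. The graph $G(W)$ is built as follows.
\begin{itemize}
\item Machine $i$ becomes a {\em cluster}: a complete directed graph on the nodes $(i,k)$, $k\in\mathbb{Z}_q$.
\item There is a set $\Phi$ of $f$ further nodes, each with incoming edges from all the cluster nodes.
\item If port $c$ of $i$ is wired to $j$, then $(i,k)$ has incoming edges from the $f$ nodes $(j,k+cf+e)$, $0\leq e<f$.
\item For the free port of $i$, node $(i,k)$ has incoming edges from the $f$ nodes of $\Phi$.
\end{itemize}
Since $q\geq 3f$, the graph is simple. Every cluster node has in-degree $q-1+3f$.

\begin{lemma}
\label{l_skeleton}
If $W$ is admissible, then $G(W)\in\sG_{2f-1}$.
\end{lemma}
\begin{proof}
Let $\sF$ be any set of at most $f$ nodes, and let $S$ be $(2f-1)$-closed. Let $I(S)$ be the set of machines whose clusters meet $S$. This set is non-empty, because a node of $\Phi$ has at least $q-f$ fault-free incoming neighbors in the clusters. Since clusters are complete, $S$ omits at most $(2f-1)+f=3f-1$ nodes of each cluster that it meets.

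Suppose that some $i\in I(S)$ has no arc from $I(S)$. Then each node of $S$ in cluster $i$ has, through the two wired ports, $2f$ incoming neighbors outside $S$. At least one of them must be faulty. A given faulty node is such a neighbor for at most $2f$ nodes of the cluster. Hence $q-(3f-1)\leq 2f^2$, which is false.

So every machine of $I(S)$ has an arc from $I(S)$, and $I(S)$ contains a cycle. By admissibility, any two $(2f-1)$-closed sets meet a common cluster. They intersect there, since $q>2(3f-1)$.
\end{proof}

We will use only the following symmetric executions of $G(W)$, in which the faulty set is $\Phi$. Each cluster node numbers its internal edges first, followed by the edges of ports 0, 1 and 2. The nodes of a cluster have the same input and step simultaneously. In a step, they receive on their internal edges the messages of the previous step of the cluster, if any. On all the edges of any one port, they receive the same list of messages.

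By uniformity, the nodes of a cluster always have the same state. Thus a cluster behaves as one deterministic machine with three ports and one estimate. {\em Its behavior depends neither on the skeleton nor on which port is free.}

A {\em run} of $W$ is a choice of inputs together with a finite sequence of machine steps. A wired port delivers, in order, messages sent in earlier steps by the machine to which it is wired. Messages may be left pending. A free port delivers arbitrary messages. In a {\em sweep}, every machine takes one step, in which it receives all the pending messages on its wired ports and nothing on its free port. A run followed by infinitely many sweeps is an execution of $G(W)$.

The next lemma reproduces the behavior of any machine without using cycles.

\begin{lemma}
\label{l_tree}
Let $j$ be a machine in a run of a skeleton. There is a finite tree of machines, with a run in which the root has the same input and takes the same steps as $j$. Each machine of the tree has one free port. Each of its other ports is either wired to a child, or is {\em loose} and delivers nothing in this run.
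\end{lemma}
\begin{proof}
We use induction on the length of the run. If $j$ takes no step, a single machine with two loose ports suffices. Otherwise, truncate the run just before the last step of $j$. For each of the two wired ports of $j$, apply the induction hypothesis to the machine that feeds this port, using disjoint trees. Wire the corresponding ports of a new root to the two roots. Run the two trees first. They send every message that $j$ received on its wired ports. The new root can then repeat the steps of $j$, with its free port supplying the remaining messages.
\end{proof}

\subsection{Settled Runs}

\begin{definition}
A run is {\em settled in} an interval $J$ if the estimates of all the machines lie in $J$ at the end of the run, and at the end of every run that extends it.
\end{definition}

The following lemma is the common consequence of (b) and (c) that we need. It is essential that the run is extended by sweeps only, so that the faulty nodes give no help.

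\begin{lemma}
\label{l_settle}
Let $E$ be a run of an admissible skeleton $W$, and let $\epsilon>0$. By appending a positive number of sweeps to $E$, we can obtain a run that is settled in an interval of length at most $\epsilon$.
\end{lemma}
\begin{proof}
Suppose that the algorithm satisfies (c). Append infinitely many sweeps. By Lemma \ref{l_skeleton} and convergence, $U[t]-\mu[t]\leq\epsilon$ for some $t\geq1$. Stop after a sweep by which every machine has produced its term of index $t$. Every extension of this run is the beginning of an execution. By the matrix representation, all the terms of index at least $t$ in that execution lie in $[\mu[t],U[t]]$.

Now suppose that the algorithm satisfies (b). Form $W^+$ by adding an {\em observer}, a machine with input 0 whose wired ports lead to a machine of $W$. The observer has no outgoing arcs. So $W^+$ is admissible, and the observer does not affect the other machines. Let $T=T(G(W^+),\epsilon/2)$.

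Divide time into slots of length $1/3$. Place $E$ in the first slot, and one sweep of $W^+$ in each of the next $\lceil 3T\rceil+1$ slots. Let $E'$ be the resulting run of $W$, and let $c$ be the estimate of the observer at this point.

Consider any extension of $E'$. Place its additional steps in the next slot, with the observer idle, and fill each later slot with a sweep. Of any two consecutive slots at least one holds a sweep, so (T) is satisfied. The extension ends after time $T$, while the observer still has estimate $c$. Hence every estimate is then within $\epsilon/2$ of $c$. So $E'$ is settled in $[c-\epsilon/2,\,c+\epsilon/2]$.
\end{proof}

\subsection{Correctness of Claim \ref{c_main}}
\label{ss_rotation}

Rename the three ports $-$, $+$ and $\times$. The {\em triangle} is the skeleton with machines $m\in\mathbb{Z}_3$, in which port $-$ of machine $m$ is wired to $m-1$, port $+$ is wired to $m+1$, and port $\times$ is free. It is admissible, since each cycle contains at least two of the three machines. Machine 1 has input 1, and machines 0 and 2 have input 0.

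We construct an execution of the triangle in finite phases $m=1,2,\dots$, reading machine numbers modulo 3. In phase $m$, only machines $m$ and $m-1$ take steps, and they receive nothing from the third machine.

Together with the phases, we construct a skeleton $W_m$, a run $E_m$ of $W_m$, and an interval $J_m$, for each $m\geq-1$. The skeleton $W_m$ is a network in which the two active machines of phase $m$ could believe themselves to be. It has two distinguished machines, the {\em leader} and the {\em follower}, and the following conditions hold.
\begin{enumerate}
\item Port $-$ of the leader is wired to the follower, and port $+$ of the follower is wired to the leader. Both machines have their $\times$ ports wired. Their remaining ports are free.
\item Every cycle of $W_m$ contains the leader. In particular, $W_m$ is admissible.
\item The steps of the leader and the follower in $E_m$ are the steps of machines $m$ and $m-1$, respectively, in phases $1,\dots,m$. They occur in the same order, with the same messages sent and received. The follower has the input of machine $m-1$.
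\item $E_m$ is settled in $J_m$.
\end{enumerate}

\paragraph{Base cases.}
Each of $W_{-1}$ and $W_0$ has just two machines, with the $\times$ port of each wired to the other, and the other ports as in condition 1. The runs $E_{-1}$ and $E_0$ have no steps. Both inputs are 1 in $E_{-1}$, and both are 0 in $E_0$. The followers correspond to machines 1 and 2, respectively, so condition 3 holds. By validity, we may take $J_{-1}=\{1\}$ and $J_0=\{0\}$.

\paragraph{The skeleton $W_m$.}
Let $m\geq1$. Denote the leader of $W_{m-2}$ by $p$ and its follower by $s$. Thus $p$ corresponds to machine $m-2$, and $s$ to machine $m-3\equiv m$.

Machine $m-1$ corresponds to the leader of $W_{m-1}$, whose $\times$ port is wired. So all the messages that machine $m-1$ has received so far on port $\times$ were sent by one machine in $E_{m-1}$. Take the tree that Lemma \ref{l_tree} gives for this sender.

To form $W_m$, add this tree and one new machine $a$ to $W_{m-2}$, and wire all the loose ports of the tree to $s$. Set the ports of $s$, $p$ and $a$ as in the table. No other port changes.
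\begin{center}
\begin{tabular}{c|c|l|l}
machine & port & in $W_{m-2}$ & in $W_m$\\ \hline
$s$ & $-$ & free & wired to $a$\\
 & $+$ & wired to $p$ & free\\
 & $\times$ & wired & unchanged\\ \hline
$p$ & $-$ & wired to $s$ & unchanged\\
 & $+$ & free & wired to $a$\\
 & $\times$ & wired & free\\ \hline
$a$ & $-$ & & free\\
 & $+$ & & wired to $s$\\
 & $\times$ & & wired to the root of the tree
\end{tabular}
\end{center}
The leader of $W_m$ is $s$. The follower is $a$, and it gets the input of machine $m-1$. Condition 1 is clear.

To verify condition 2, delete $s$. The tree then has no arcs from outside, $a$ has an arc only from the tree, and $p$ has an arc only from $a$. So none of these machines lies on a cycle. A cycle among the other machines would be a cycle of $W_{m-2}$ that avoids its leader $p$, and there is none.

\paragraph{The run $E_m$.}
We first replay the past in $W_m$. Perform the run of the tree. Then perform $E_{m-2}$, inserting as steps of $a$ all the steps of machine $m-1$ in phases $1,\dots,m-1$. Insert them so that the steps of $a$, $s$ and $p$ are in the same order as in the triangle. Condition 3 for $E_{m-2}$ makes this possible.

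This sequence is a run of $W_m$, for the following reasons.
\begin{itemize}
\item Port $-$ of $s$ and port $+$ of $p$ deliver messages that machine $m-1$ had sent earlier in the triangle. So $a$ has sent them earlier here.
\item Machine $m$ is idle in phase $m-1$, so $s$ performs all the steps that machine $m$ has taken so far. Hence port $+$ of $a$ delivers messages that $s$ has already sent.
\item The messages for port $\times$ of $a$ have been sent by the root of the tree.
\item The other wired ports behave as in $E_{m-2}$ or in the run of the tree. Free ports can deliver whatever is needed.
\end{itemize}
Now apply Lemma \ref{l_settle} with $\epsilon=2^{-m-2}$. This appends one or more sweeps, and gives a run $E_m$ that is settled in an interval $J_m$ of length at most $2^{-m-2}$.

\paragraph{Phase $m$.}
Define phase $m$ to consist of the steps taken by $s$ and $a$ in the appended sweeps, performed by machines $m$ and $m-1$. At the end of the replay, $s$ and $a$ have the same inputs and histories as these two machines. In the sweeps they receive each other's messages. They receive nothing on their free ports, which in the triangle are wired to the third machine. What they receive on their $\times$ ports can be supplied in the triangle, where these ports are free. So the phase is legal, and conditions 3 and 4 hold for $m$.

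\paragraph{The intervals $J_m$ and $J_{m-2}$ intersect.}
Take the steps performed in the appended sweeps by the machines inherited from $W_{m-2}$, and append them to $E_{m-2}$. The result is a run of $W_{m-2}$. To see this, we need only check the four ports that changed. Port $-$ of $s$ and port $+$ of $p$ are free in $W_{m-2}$, so they can deliver the messages of $a$. Port $+$ of $s$ and port $\times$ of $p$ deliver nothing in the sweeps, which in $W_{m-2}$ just leaves messages pending.

Since $E_{m-2}$ is settled, the final estimate of $s$ lies in $J_{m-2}$. It also lies in $J_m$. Hence
\[ J_m\cap J_{m-2}\neq\emptyset\qquad(m\geq1). \]
The lengths of all the intervals add up to at most $1/4$. Therefore every point of $J_m$ is at least $3/4$ when $m$ is odd, and at most $1/4$ when $m$ is even.

\paragraph{The contradiction.}
Each pair of machines of the triangle is active in every third phase. In the first sweep of such a phase, each of the two receives everything that the other sent in earlier phases. So every machine takes infinitely many steps, and every message is received. The phases therefore form an execution on the graph of the triangle, which is in $\sG_{2f-1}$.

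At the end of phase $m$, the estimate of machine $m$ lies in $J_m$. Machine $m-2$ is idle in that phase and corresponds to the follower of $W_{m-1}$, so its estimate lies in $J_{m-1}$. Thus two fault-free estimates differ by at least $1/2$ at the end of every phase. This contradicts the time bound in case (b), and convergence in case (c). Claim \ref{c_main} is proved. \hfill$\Box$

\subsection{Proof of Theorem \ref{t_rate}}
\label{ss_finish}

If $r<2f$, then $\sG_r\supseteq\sG_{2f-1}$. So Claim \ref{c_main} shows that each of (b) and (c) implies (a).

The converse is essentially the sufficiency result of \cite{vtl2}. For completeness, we give a proof for a variant of that algorithm. Each message reports all the terms that the sender has produced. In iteration $t$, node $i$ waits for terms of index $t-1$ on at least $|N_i^-|-f$ edges. With $\lo$ and $\hi$ the $(f+1)$-th smallest and largest of these ($+\infty$ and $-\infty$ if there are too few), it sets
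\[ v_i[t]=\tfrac12\big(\min\{v_i[t-1],\lo\}+\max\{v_i[t-1],\hi\}\big). \]
Both summands lie in $[\mu[t-1],U[t-1]]$, so there is a matrix representation. By induction, every fault-free node has sent its term of index $t$ by time $t+1$.

Let $G\in\sG_{2f}$ and $\delta=U[t]-\mu[t]$. Split the fault-free nodes according to whether $v_i[t]\geq\mu[t]+\delta/2$. One of the two parts contains no $2f$-closed set. Suppose that this is the lower part; the other case is symmetric. List the nodes by Lemma \ref{l_order} with $r=2f$. In each iteration, a node of the lower part hears from at least $f+1$ nodes earlier in the list. By induction on $k$, the nodes of the upper part and the first $k$ nodes of the list have
\[ v_i[t+k]\geq\mu[t]+2^{-k-1}\delta. \]
Hence $U[t+n]-\mu[t+n]\leq(1-2^{-n-1})\,\delta$. From time $t+1$ on, all the estimates lie in $[\mu[t],U[t]]$. This gives convergence and a time bound. \hfill$\Box$

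\section{Extensions}
\label{s_extend}

\subsection{Nodes with Names or a Size Bound}

The proof of Claim \ref{c_main} uses many identical copies of a node, in graphs of unbounded size. We now show that both features are needed. If the nodes have a common bound $N\geq n$, they use numbered ladders of height $D=N$. If instead each node has a distinct name, they use named ladders, and $D=n$. In the second case a node need not know $n$ or the names of its neighbors.

\vspace*{8pt}\hrule\vspace*{4pt}
\noindent{\bf Algorithm 2}
\vspace*{4pt}\hrule\vspace*{6pt}

\noindent Node $i$ starts iteration 1 in its first step, and starts each later iteration in the step that completes the previous one. It completes at most one iteration per step. Each iteration has its own registers, which are maintained forever. Iteration $t$ is as follows.
\begin{enumerate}
\item {\em Relay:} Create a rising relay $u_i$ and a falling relay $l_i$, both with seed $v_i[t-1]$. Create a rising ladder over $u$ with top $\hat u_i$, and a falling ladder over $l$ with top $\hat l_i$.
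\item {\em Vote:} When $\hat l_i\leq\hat u_i$ first holds, fix $y_i=\hat u_i$. Over the constant register $y$, create a rising ladder with top $P_i$ and a falling ladder with top $Q_i$.
\item {\em Update:} When $l_i\leq P_i$ and $Q_i\leq u_i$, set $v_i[t]=(P_i+Q_i)/2$.
\end{enumerate}
\hrule\vspace*{8pt}

\begin{theorem}
\label{t_known}
Suppose that the nodes have a common bound $N\geq n$, or distinct names, and let $D$ be as above. On every graph in $\sG_f$, Algorithm 2 has a matrix representation, completes iteration $t$ by time $1+3Dt$, and satisfies
\[ U[t]-\mu[t]\leq 2^{-t}\,(U[0]-\mu[0]). \]
\end{theorem}
\begin{proof}
Suppose that all the fault-free nodes have started iteration $t$ by time $\tau$. Let $\theta$ be the largest element of ${\bf v}[t-1]$ such that $\{j:v_j[t-1]\geq\theta\}$ contains an $f$-closed set. It exists because $\sV-\sF$ is $f$-closed. The set $\{j:v_j[t-1]>\theta\}$ contains no $f$-closed set. By the two versions of Lemma \ref{l_relay}, $l_j\leq\theta\leq u_j$ for all $j$ by time $\tau+n$. By Lemma \ref{l_ladder}(b), every fault-free node has voted by time $\tau+n+D$.

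When node $i$ votes, $\hat l_i\leq y_i=\hat u_i$. By Lemma \ref{l_ladder}(a), $y_i$ is finite. By Lemma \ref{l_ladder}(c), one $f$-closed set has $u\geq y_i$, and another has $l\leq y_i$. So by time $\tau+2n+D$, every interval $[l_j,u_j]$ contains all the fault-free votes. By Lemma \ref{l_ladder}(b), $P_j\geq\min_i y_i$ and $Q_j\leq\max_i y_i$ by time $\tau+n+2D$. Hence every fault-free node completes the iteration by time $\tau+3D$.

Now let $P_i$ and $Q_i$ denote the values used in the update. Lemmas \ref{l_relay}(a) and \ref{l_ladder}(a) give
\[ \mu[t-1]\leq P_i\leq y_i\leq Q_i\leq U[t-1], \]
so there is a matrix representation. For any $i$ and $j$, Lemma \ref{l_ladder}(c) gives an $f$-closed set with votes at least $P_i$, and one with votes at most $Q_j$. These sets intersect, so $P_i\leq Q_j$. With $c=\max_i P_i$, we obtain
\[ \tfrac12(\mu[t-1]+c)\leq v_i[t]\leq\tfrac12(c+U[t-1]) \]
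for every fault-free $i$. Thus the range is at least halved.
\end{proof}

\subsection{Bounded but Unknown Delays}

Theorem \ref{t_rate} also has a consequence for partially asynchronous systems, of the kind discussed in \cite{bt,matrix}. Suppose that steps occur at integer times, and that the bound 1 in (T) is replaced by an integer $B$. The nodes know neither $B$ nor the time. Then, for $r<2f$, no valid uniform algorithm keeps the estimates within $\epsilon$ of each other from time $C(G,\epsilon)\,B$ on, for all $G\in\sG_r$, all $\epsilon>0$, all $B$, and all inputs in $[0,1]$.

To see this, take an execution in the sense of Section \ref{s_model}, and a time $\tau$. Move each step at a time $\sigma\leq\tau$ to time $\lceil K\sigma\rceil$, where the integer $K$ is large enough to keep distinct times distinct. After time $\lceil K\tau\rceil$, let every fault-free node step at every integer time and receive all its pending messages. The result is an execution with $B=2K$, whose estimates at time $\lceil K\tau\rceil$ are the original estimates at time $\tau$. So the algorithm would be valid in the asynchronous model, with time bound $2C(G,\epsilon)$. This contradicts Theorem \ref{t_rate}.

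\section{Summary}

For deterministic anonymous nodes that do not know the size of the network, asynchronous approximate Byzantine consensus has two exact thresholds. Validity and convergence on all of $\sG_r$ are achievable when $r\geq f$. A time bound or a matrix representation on all of $\sG_r$ is achievable only when $r\geq2f$, regardless of memory or message size. Names or a size bound lower the second threshold to $f$.

We have not tried to economize on memory or communication. The number of registers in Algorithms 1 and 2 grows without bound, and named ladders use tables of exponential size in the number of names reported. Whether Theorem \ref{t_limit} holds with a bounded number of registers per node remains open.

\end{document}
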